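# Worst-Case Regret of Incentive Allocation via Isotonic Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to allocate incentives under a budget is to fit a response that is monotone in the incentive and then optimize against the fit. We ask how much the monotonicity constraint improves the resulting decision. In the Gaussian model of Lopez et al. (2020), with $K$ incentive levels, effective sample size $N$ and a saturating response, we show that this two-step method has worst-case regret $\min\{\sqrt{K/N},N^{-2/7}\}$, up to logarithmic factors. The minimax regret is $\min\{\sqrt{K/N},N^{-1/3}\}$, again up to logarithms. The method is therefore polynomially suboptimal, and the constraint does not improve its worst-case exponent until $K$ exceeds $N^{3/7}$. The loss arises because the optimizer selects offers that fall just short of a jump in the response. Adding a small fixed amount to every offer restores the minimax rate. No continuity of the response is assumed.

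## 1 Introduction

Cost-effective incentive allocation (Lopez et al. 2020) is the problem of learning from logged bandit feedback which coupon to offer to which customer, subject to a limit on average spending. Its distinctive feature is that a larger coupon never lowers the expected response. Lopez et al. exploit this in two steps. They first estimate the response under a monotonicity constraint, and then solve the budgeted problem as if the estimate were exact. Their theoretical argument for the constraint is that it reduces the mean squared error of least squares.

In this paper, we study the regret of the policy that these two steps produce. Mean squared error averages over all incentive levels, whereas the optimizer uses very few of them. A monotone least squares fit is a staircase, and the optimizer buys the cheapest incentive on a step. These are the places where the fit is least reliable.

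Existing guarantees for optimizing over an isotonic fit go through uniform convergence, which requires continuity. Without continuity, it is not clear that the regret tends to zero uniformly in the number of incentive levels. We prove that it does, and that the exact exponent is $2/7$. The table gives the worst-case regret up to logarithmic factors.

| | $K\le N^{1/3}$ | $N^{1/3}\le K\le N^{3/7}$ | $K\ge N^{3/7}$ |
|---|---|---|---|
| Two-step method | $\sqrt{K/N}$ | $\sqrt{K/N}$ | $N^{-2/7}$ |
| Best possible method | $\sqrt{K/N}$ | $N^{-1/3}$ | $N^{-1/3}$ |

The first row is our main result. The second adapts a known phenomenon from pricing and serves as the benchmark.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and its minimax regret. Section 5 states the main result, explains the exponent and gives the correction. Proofs are in the appendices.

## 2 Related Work

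**Isotonic Regression.** The worst-case mean squared error of monotone least squares is of order $N^{-2/3}$ (Zhang 2002). For a signal with $k$ distinct values it is $k/N$ up to a logarithm (Chatterjee, Guntuboyina, and Sen 2015). The rate $(\log K)/N$ in Proposition 3 of Lopez et al. (2020) corresponds to bounded $k$, and we do not use it. Monotone estimators can be inconsistent at boundaries and at jumps (Woodroofe and Sun 1993; Anevski and Hössjer 2002; Babii and Kumar 2023). Dai et al. (2020) bound the bias for strictly increasing Hölder signals. Yang and Barber (2019) give uniform bands, of which our Lemma 1 is a version. These results do not determine the error at a point that an optimizer selects among many jumps.

**Pricing with Unknown Demand.** A cube-root rate under monotonicity alone is familiar from posted pricing (Kleinberg and Leighton 2003). Paes Leme et al. (2023) show that $\tilde\Theta(\epsilon^{-3})$ price queries are necessary and sufficient to find an $\epsilon$-optimal price for a general distribution. Our correction is the budgeted analogue of rounding a price down. The closest analysis of a two-step method is that of Bracale et al. (2025), who set prices from an isotonic fit to binary responses. They assume $\alpha$-Hölder continuity and use the uniform rate $(\log N/N)^{\alpha/(2\alpha+1)}$. That exponent is below $2/7$ when $\alpha<2/3$, and it vanishes as $\alpha\to0$.

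**Estimate-then-Optimize.** Selected options tend to have overestimated values, an effect known as the optimizer's curse (Smith and Winkler 2006). Hu, Kallus, and Mao (2022) show that plug-in policies can nevertheless achieve fast rates under margin conditions. Garg and Li (2026) bound allocation regret by an excess prediction risk. We are not aware of earlier matching regret bounds for a monotone least squares plug-in without continuity.

## 3 Background: Two-Step Incentive Allocation

Customers fall into finitely many segments $x$, with known proportions $p_x>0$. The actions are $\mathcal Y=\{0,1/K,\dots,1-1/K\}$, where $K\ge16$, and action $y$ costs $c(y)=y$. A policy $\pi$ assigns to each segment a distribution $\pi_x$ on $\mathcal Y$. We write $\pi(g)=\sum_xp_x\sum_y\pi_x(y)g_x(y)$. For a single distribution $q$, we write $q(g)=\sum_yq(y)g(y)$.

**Assumption 1.** *Monotone response.* Each $f_x:\mathcal Y\to[0,1]$ is nondecreasing.

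**Assumption 2.** *Balanced Gaussian log.* For every pair $(x,y)$ we observe $n$ rewards with law $\mathrm{Normal}(f_x(y),\sigma^2)$. All rewards are independent.

With one segment, this is the observation model of Proposition 3 of Lopez et al. (2020). We call $N=nK/\sigma^2$ the effective sample size per segment. Each sample mean has variance $K/N$.

Let $V(b)=\max\{\pi(f):\pi(c)\le b\}$, and fix a budget $m\in(0,1/2]$. The regret of a policy with $\pi(c)\le m$ is
$$\mathrm{Reg}(\pi)=V(m)-\pi(f).$$
Let $\hat f_x$ be the least squares estimate over nondecreasing $[0,1]$-valued functions. The *two-step policy* is
$$\hat\pi\in\arg\max\{\pi(\hat f):\pi(c)\le m\},$$
with ties broken in any measurable way.

The max-min formula (3) below shows that $\|\hat f_x-f_x\|_\infty$ is at most the largest error of a sample mean. Hence
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le2\sum_xp_x\,\mathbb E\|\hat f_x-f_x\|_\infty\le2\sqrt{2K\log(2K)/N}.\tag{1}$$
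The same bound holds if one optimizes against the raw sample means. The question is whether monotonicity improves on it.

## 4 What Monotonicity Can Achieve

Monotonicity lets us replace an uncertain offer by a slightly larger one. This is impossible for the largest offer, so some condition is needed at the top of the menu.

**Assumption 3.** *Saturation.* For a fixed $\eta\in(0,1/4]$, we have $f_x(y)=1$ whenever $y\ge1-\eta$.

Let $\mathcal F$ be the class of responses satisfying Assumptions 1 and 3. Throughout, $C$ denotes a positive constant that depends only on $(m,\eta)$, and $N$ exceeds a threshold that depends only on $(m,\eta)$. All statements hold for every $K\ge16$, every number of segments and all proportions $p_x$.

**Proposition 1.** *Every method that returns a feasible policy $\tilde\pi$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}(\tilde\pi)\ge C^{-1}\min\{\sqrt{K/N},\,N^{-1/3}\}.$$
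*If Assumption 3 is dropped, the lower bound becomes $C^{-1}\min\{\sqrt{K/N},1\}$.*

*Proof.* See Appendix B.

Under monotonicity alone, therefore, no method improves on the raw sample means by more than a logarithmic factor. Under saturation, the rate $N^{-1/3}$ is attainable (Proposition 4).

## 5 Regret of the Two-Step Policy

**Proposition 2 (main result).** *The two-step policy satisfies*
$$C^{-1}\min\left\{\sqrt{\frac KN},\ \frac1{(N\log N)^{2/7}}\right\}\le\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\min\left\{\sqrt{\frac{K\log K}N},\ \frac{\log^3N}{N^{2/7}}\right\}.$$

*Proof.* See Appendix C for the lower bound and Appendix D for the upper bound.

### 5.1 Where the exponent comes from

The following example is informal. Appendix C makes it precise.

**Example 1.** *Staircase with ledges.* Take a staircase with steps of length $L$ whose corners all have the same ratio of response to cost. Just before each corner, insert a ledge of width $\delta$ that lies $h=(N\delta)^{-1/2}$ below the next step. The data can barely distinguish the ledge from that step. If the fit merges the two, the optimizer sees a saving of $\delta$ and incurs a loss of $h$.

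The saving drives the choice when it exceeds the noise in the fitted heights, that is, when $\delta\gtrsim(NL)^{-1/2}$. A given ledge is merged with probability about $\sqrt{\delta/L}$. One of the $1/L$ ledges is therefore merged when $\delta\gtrsim L^3$. The smallest $\delta$ satisfying both conditions gives
$$L=N^{-1/7},\qquad\delta=N^{-3/7},\qquad h=N^{-2/7}.$$

This response has only about $N^{1/7}$ distinct values. Its root mean squared estimation error is thus about $N^{-3/7}$, far smaller than the regret.

### 5.2 Bounding the optimizer's curse

The main work is to show that no response is worse than this example. From the viewpoint of one segment, the other segments create a convex price for spending. We prove a bound that holds for every such price.

**Proposition 3.** *Consider one segment with response $f\in\mathcal F$, and suppose $K\ge N^{3/7}$. Let $\varphi:\mathbb R\to\mathbb R$ be deterministic, convex, nondecreasing and $(1/m)$-Lipschitz. If $\hat q$ maximizes $q(\hat f)-\varphi(q(c))$ over distributions on $\mathcal Y$, then*
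$$\mathbb E\,\hat q(\hat f-f)\le CN^{-2/7}\log^3N.$$

*Proof.* See Appendix D.

The proof compares two events at each steep rise of $f$. In the first, the optimizer selects an action just before the rise. In the second, an action slightly further on beats all distant alternatives. The first event is much less likely than the second, and the second can occur at only boundedly many rises at once.

### 5.3 Correcting the policy

Let $\varepsilon$ be the smallest multiple of $1/K$ that is at least $(C_0^2\log N/N)^{1/3}$, where $C_0$ is the absolute constant in (2). Set $y^+=\min\{y+\varepsilon,\,1-1/K\}$. The *topped-up policy* runs the two-step method with budget $m-\varepsilon$ and then replaces each offer $y$ by $y^+$. It is feasible for budget $m$ and uses the same fit $\hat f$.

**Proposition 4.** *If $K\ge N^{1/3}$, the topped-up policy has expected regret at most $C(\log N/N)^{1/3}$ for every $f\in\mathcal F$.*

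*Proof.* See Appendix A.

Together with (1) and Proposition 1, this gives the second row of the table.

## 6 Discussion

Monotone least squares retains enough information for a nearly minimax allocation. The polynomial loss comes from optimizing exactly against the fit, and a small top-up removes it. These results concern least squares with a balanced log. They do not cover the neural estimator of Lopez et al. (2020), and we have not determined the sharp logarithmic factors.

The noise model matters for the upper bound. Suppose rewards are Bernoulli and there is one segment. Let $y_1$ be the last action not exceeding $3/4$, and put $u=y_1-1/K$. Take $f=0$ before $u$, $f(u)=1-1/(2n)$, and $f=1$ from $y_1$ on. With probability at least $1/2$, all $n$ rewards at $u$ equal one, and the two-step policy spends its whole budget there. For $K\ge8n$, its regret is then at least
$$\frac mu\left(\frac1{2n}-\frac1{Ky_1}\right)\ge\frac m{4n}.$$
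With binary rewards and bounded $n$, the uncorrected method is therefore not even uniformly consistent as $K$ grows. It remains open whether the exponent $2/7$ persists for non-Gaussian noise whose variance is bounded away from zero.

## Appendix A. Preliminaries and Proof of Proposition 4

### Brownian representation

Fix a segment and drop its index. Extend $f$ to be constant on each cell $[y,y+1/K)$ and equal to $1$ on $[1,\infty)$. A *grid point* is a multiple of $1/K$ in $[0,1]$. Let $\xi$ be a Brownian motion with variance $1/N$ per unit time, and set
$$Z(t)=\int_0^tf+\xi(t),\qquad A(u,v)=\frac{Z(v)-Z(u)}{v-u}.$$
The sample means have the joint law of $(A(y,y+1/K))_{y\in\mathcal Y}$, and we identify the two.

Besides time inversion and the Cameron–Martin formula, we use two standard facts (Karatzas and Shreve 1991), stated for variance $1/N$.

- **(B1)** A Brownian motion with drift $\mu>0$, started at $s\ge0$, stays nonnegative forever with probability $1-e^{-2N\mu s}$.
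- **(B2)** A Brownian bridge of duration $\delta$ between $b,b'>0$ stays nonnegative with probability $1-e^{-2Nbb'/\delta}$.

Write $\ell=\log N$ and $\nu=C_0^2\ell/N$. Let $\Omega$ be the event
$$|\xi(v)-\xi(u)|\le\sqrt{\nu\max\{v-u,1/N\}}\quad\text{for all }0\le u<v\le1.\tag{2}$$
For a large absolute constant $C_0\ge1$, we have $\mathbb P(\Omega^c)\le N^{-2}$. This follows from a union bound over pairs of points in a mesh of width $1/\lceil N\rceil$, together with the reflection principle inside each mesh cell.

### The fit

Let $[a]$ denote $a$ clipped to $[0,1]$. The fit is the clipped right slope of the greatest convex minorant of $Z$ on the grid (Robertson, Wright, and Dykstra 1988). With $u,v$ ranging over grid points,
$$\hat f(y)=\Big[\max_{u\le y}\min_{v>y}A(u,v)\Big]=\max_{u\le y}\,[S(u)],\qquad S(u)=\min_{v>u}A(u,v).\tag{3}$$
The first equality is the usual max-min formula. In the second, "$\ge$" is immediate, and "$\le$" follows by taking $u$ to be the last contact point of the minorant at or before $y$.

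If $K\ge N^{1/3}$, then $\nu^{1/3}\le\varepsilon\le2\nu^{1/3}\le\eta/10$. On $\Omega$, the quantity $A(u,v)$ is within $\varepsilon$ of the average of $f$ over $[u,v]$ whenever $v-u\ge\varepsilon$.

**Lemma 1.** *Let $K\ge N^{1/3}$ and $f\in\mathcal F$. On $\Omega$, every action satisfies $\hat f(y)\le f(y^+)+\varepsilon$ and $\hat f(y^+)\ge f(y)-\varepsilon$.*

*Proof.* Suppose $y^+=y+\varepsilon$. Take $v=y^+$ in the max-min formula for $\hat f(y)$, and take $u=y$ in the formula for $\hat f(y^+)$. Otherwise $y^+$ is the top action, so $f(y^+)=1$, and taking $u=1-\varepsilon$ gives $\hat f(y^+)\ge1-\varepsilon$. ∎

### Proof of Proposition 4

Let $\hat V(b)=\max\{\pi(\hat f):\pi(c)\le b\}$. Top up an optimal policy for budget $b-\varepsilon$, and apply Lemma 1 in each segment. This gives
$$\mathbb E\,\hat V(b)\ge V(b-\varepsilon)-\varepsilon-N^{-2}.\tag{4}$$
By Lemma 1 and (4), the topped-up policy has expected value at least
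$$\mathbb E\,\hat V(m-\varepsilon)-\varepsilon-N^{-2}\ge V(m-2\varepsilon)-2\varepsilon-2N^{-2}.$$
Since $V$ is concave with values in $[0,1]$, we have $V(m-s)\ge V(m)-s/m$ for $0\le s\le m$. The result follows. ∎

## Appendix B. Proof of Proposition 1

Suppose that responses $f_+,f_-$, a set $B\subset\mathcal Y$ and numbers $\lambda,h>0$ satisfy three conditions:

1. $f_\pm(y)\le\lambda y\pm h\mathbf 1_B(y)$ for every action $y$.
2. $f_+(y_+)=\lambda y_++h$ and $f_-(y_-)=\lambda y_-$ for some actions $y_\pm\ge m$.
3. $N\int_0^1(f_+-f_-)^2\le m^2$.

Give segment $x$ the response $f_{s_x}$, where the signs $s_x$ are independent and uniform. Mixing $y_{s_x}$ with action $0$ shows that $V(m)\ge\lambda m+mh\sum_xp_x\mathbf 1\{s_x=+\}$. By the first condition, every feasible policy has value at most $\lambda m+h\sum_xp_xs_x\pi_x(B)$.

By the third condition and Pinsker's inequality, the two laws of one segment's data are within total variation distance $m/2$. Hence $\mathbb E[s_x\tilde\pi_x(B)]\le m/4$, and the average regret is at least $mh/4$. It remains to construct $f_\pm$. Let $y_0$ be the first action that is at least $1/2$.

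**With saturation.** Let $y_1$ be the last action that is at most $3/4$, and let $w$ be the smallest multiple of $1/K$ that is at least $N^{-1/3}$. Then $w\le\max\{1/K,2N^{-1/3}\}\le1/16$. Take
$$\lambda=1/y_1,\qquad B=[y_0,y_1),\qquad h=\frac m{2\sqrt{Nw}}\le\frac w4.$$
Let $f_\pm$ equal $0$ before $y_0$, then $\lambda y_0\pm h$ on $[y_0,y_0+w)$, then $\lambda y_0+h$ on $[y_0+w,y_1)$, and $1$ from $y_1$ on. The conditions hold with $y_+=y_0$ and $y_-=y_1$.

**Without saturation.** Take $\lambda=1/2$, $y_+=1-1/K$, $y_-=y_0$, $B=\{y_+\}$ and $h=\frac m2\min\{\sqrt{K/N},1/2\}$. Let $f_\pm$ equal $0$ before $y_0$, then $y_0/2$ on $[y_0,y_+)$, and $y_+/2\pm h$ at $y_+$. Both functions are monotone and satisfy the conditions. ∎

## Appendix C. The Lower Bound in Proposition 2

For $K\le4N^{1/3}$, the claim follows from Proposition 1. Assume that $K>4N^{1/3}$.

### Construction

Let $C_1$ be a large constant depending on $m$. Let $\delta$ and $L$ be the smallest multiples of $1/K$ such that
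$$\delta\ge C_1\ell^{4/7}N^{-3/7},\qquad L\ge(N\ell)^{-1/7}.$$
Put $h=(N\delta)^{-1/2}$ and $\beta=m\delta/4$. Then $h\ge C^{-1}\min\{\sqrt{K/N},(N\ell)^{-2/7}\}$. If $C_1\ge16C_0/m$ and $N$ is large, we have
$$\delta\le\tfrac14N^{-1/3},\qquad8\delta\le h\le\sqrt{\nu/\delta}\le L/2,\qquad\sqrt{4\nu/L}\le\beta/2.\tag{5}$$

Let $y_0$ be the first action that is at least $1/2$, and let $J=\lfloor1/(8L)\rfloor$. For $0\le j\le J$, set $y_j=y_0+jL$ and $u_j=y_j-2\delta$. Also set $u_{J+1}=1$ and $\lambda=1/y_J\in[1,2]$. Give every segment the response
$$f=\begin{cases}0&\text{on }[0,u_0),\\ \lambda y_j-h&\text{on }[u_j,y_j),\\ \lambda y_j&\text{on }[y_j,u_{j+1}).\end{cases}$$
It belongs to $\mathcal F$ because $h\le L$ and $y_J\le3/4$.

Let $B=\bigcup_j[y_j-3\delta,y_j)$. By (5), $f(y)\le\lambda y-\frac h2\mathbf 1_B(y)$. Mixing $0$ and $y_J$ attains the value $\lambda m$, so
$$\mathrm{Reg}(\hat\pi)\ge\tfrac h2\,\hat\pi(\mathbf 1_B).\tag{6}$$

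### An upper bound on the fit

We claim that on $\Omega$,
$$\hat f(y)\le\lambda y+\beta+3\lambda\delta\,\mathbf 1_B(y).\tag{7}$$
By (2) and (3), $\hat f(y)\le f(v-1/K)+\sqrt{\nu/(v-y)}$ for every grid point $v\ge y+\delta$. There are four cases.

- If $y\ge y_J$, then $\hat f(y)\le1\le\lambda y$.
- If $y\in[y_j-3\delta,\,y_j+L/2]$, take $v=u_{j+1}$. Then $v-y\ge L/4$, so $\hat f(y)\le\lambda y_j+\beta$.
- If $y\in(y_j+L/2,\,y_{j+1}-3\delta)$, the same $v$ gives $\hat f(y)\le\lambda y_j+\sqrt{\nu/\delta}\le\lambda y$.
- If $y<y_0-3\delta$, take $v=u_0$. This gives $\hat f(y)\le\beta$ for $y\le1/8$, and $\hat f(y)\le\sqrt{\nu/\delta}\le\lambda y$ for $y>1/8$.

### Some ledge is overestimated

For $1\le j<J$, define
$$X_j(t)=Z(u_j+t)-Z(u_j)-(\lambda y_j-\beta)t,\qquad G_j=\{X_j\ge0\text{ on }[\delta,L]\}.$$
The events $G_j$ are independent. The drift of $X_j$ is at least $-h$ on $[0,2\delta]$ and equals $\beta$ on $[2\delta,L]$.

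Put $s=h\delta=\sqrt{\delta/N}$. By Brownian scaling, the event that $\xi(u_j+t)-\xi(u_j)\ge3s$ for all $t\in[\delta,2\delta]$ has an absolute probability $c_0>0$. On this event, $X_j\ge s$ on $[\delta,2\delta]$. Since $N\beta s\le1/2$, fact (B1) gives
$$\mathbb P(G_j)\ge c_0(1-e^{-2N\beta s})\ge c_0N\beta s\ge\tfrac14c_0mC_1^{3/2}\ell^{6/7}N^{-1/7}.$$
Also $J-1\ge(N\ell)^{1/7}/32$. For $C_1$ large, these probabilities sum to at least $2\ell$. Some $G_j$ therefore occurs with probability at least $1-N^{-2}$.

On $\Omega$, for $t\ge L$, (5) gives
$$X_j(t)/t\ge\beta-2s/L-\sqrt{\nu/L}\ge0,$$
where we used $2s/L\le\sqrt{4\nu/L}$. Thus on $\Omega\cap G_j$ we have $X_j\ge0=X_j(0)$ on all of $[\delta,1-u_j]$. The minimum of $X_j$ over the grid is then attained at some $t\le\delta$. The action $u=u_j+t$ satisfies $m\le u\le y_j-\delta$ and $S(u)\ge\lambda y_j-\beta$. Consequently $\hat f(u)\ge\lambda u+\lambda\delta-\beta$.

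### Conclusion

In each segment where such a $u$ exists, offer it with probability $m/u$. In all other cases offer $0$. This policy is feasible, so $\hat\pi$ has at least its fitted value. Combining this with (7), we obtain
$$\lambda m+m\lambda\delta-\beta-2N^{-2}\le\mathbb E\,\hat\pi(\hat f)\le\lambda m+\beta+3\lambda\delta\,\mathbb E\,\hat\pi(\mathbf 1_B)+N^{-2}.$$
Hence $\mathbb E\,\hat\pi(\mathbf 1_B)\ge m/12$. By (6), the expected regret is at least $mh/24$. ∎

## Appendix D. Proposition 3 and the Upper Bound in Proposition 2

### D.1 Reduction to one segment

For $K<N^{3/7}$, the upper bound follows from (1). Assume $K\ge N^{3/7}$, and put $\Lambda=1/m$. By (4),
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le(1+\Lambda)\varepsilon+N^{-2}+\sum_xp_x\,\mathbb E\,\hat\pi_x(\hat f_x-f_x).$$
Concavity gives $\hat V(b)\le\hat V(m)+\Lambda(b-m)_+$. So $\hat\pi$ maximizes $\pi(\hat f)-\Lambda(\pi(c)-m)_+$ over all policies. It follows that $\hat\pi_x$ maximizes $q(\hat f_x)-\varphi(q(c))$, where
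$$\varphi(b)=\frac1{p_x}\min_{(\pi_{x'})_{x'\ne x}}\Big\{\Lambda\Big(p_xb+\sum_{x'\ne x}p_{x'}\pi_{x'}(c)-m\Big)_+-\sum_{x'\ne x}p_{x'}\pi_{x'}(\hat f_{x'})\Big\}.$$
This function is convex, nondecreasing, $\Lambda$-Lipschitz and independent of the data of segment $x$. Applying Proposition 3 conditionally on the other segments, together with (1), gives the upper bound. The rest of this appendix proves Proposition 3.

### D.2 Steep windows

Let $\delta$ now be the smallest multiple of $1/K$ that is at least $N^{-3/7}$. Set
$$\gamma=\sqrt{\nu/\delta}\asymp\ell^{1/2}N^{-2/7},\qquad h_0=96N\nu\gamma\asymp\ell^{3/2}N^{-2/7}.$$
For large $N$, we have $1/N\le\delta<\varepsilon$ and $5\Lambda\varepsilon\le\gamma\le h_0/96$.

**Simplifying the maximizer.** Move each atom of $\hat q$ to the first action with the same fitted value. The result is still a maximizer, and $\hat q(\hat f-f)$ does not decrease. Next, write it as a mixture of distributions on its support that have the same mean cost and at most two atoms each. All of these are maximizers, and one has at least as large a value of $q(\hat f-f)$.

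We may therefore assume that $\hat q$ has at most two atoms and, by (3), that
$$\hat f(u)=[S(u)]\quad\text{at each atom }u.\tag{8}$$
Let $M$ be the maximal objective value.

**Windows.** Call a multiple $z\in[0,1)$ of $\varepsilon$ *steep* if $f(z+3\varepsilon)-f(z)\ge h_0$. List the steep points as $z_1<\dots<z_J$, and put $\alpha_i=f(z_i+3\varepsilon)$. Set $z_i=0$ for $i\le0$ and $z_i=1$ for $i>J$. Steep points lie below $1-\eta$. Hence $J\le1/\varepsilon$, and $z_{i+k}\ge z_i+k\varepsilon$ for $1\le i\le J$ and $0\le k\le7$.

For $h\in[h_0,1]$, let $D_i(h)$ be the event that $\Omega$ holds and $\hat q$ has an atom $u\in[z_i,z_i+\varepsilon)$ with $f(u)\le\alpha_i-h$. If $\Omega$ holds and $\hat q(\hat f-f)>h+\varepsilon$, then Lemma 1 shows that some $D_i(h)$ occurs. Therefore
$$\mathbb E\,\hat q(\hat f-f)\le h_0+\varepsilon+N^{-2}+\int_{h_0}^1\sum_i\mathbb P(D_i(h))\,dh.$$
It suffices to prove, for each fixed $h\in[h_0,1]$, that
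$$\sum_i\mathbb P(D_i(h))\le C\ell^2N^{-2/7}/h.\tag{9}$$

**Steep points separate the data.** For an action $u\in[z_i,z_{i+1})$, with $0\le i\le J$, let $S^\flat(u)$ be the minimum of $A(u,v)$ over grid points $v\in(u,z_{i+6}]$. We claim that
$$S^\flat=S\quad\text{on }\Omega.\tag{10}$$
This is trivial if $i+6>J$. Otherwise put $z=z_{i+2}\ge u+\varepsilon$. For $v>z_{i+6}\ge z+4\varepsilon$,
$$A(z,v)\ge f(z)+h_0/4-\varepsilon>f(z)+\varepsilon\ge A(u,z).$$
Hence $A(u,v)>A(u,z)$, which proves (10).

Let $U_i=[z_{i-5},z_{i+7})$ for $1\le i\le J$. Each point lies in at most 12 of these intervals. The vector $(S^\flat(u))_{u\notin U_i}$ is independent of the increments of $\xi$ on $[z_i,z_{i+7}]$.

### D.3 Estimates at one window

Fix $i$, and discard it if $D_i(h)$ is empty. Let $y_i-1/K$ be the last action in $[z_i,z_i+\varepsilon)$ at which $f\le\alpha_i-h$. Put $T_i=z_{i+7}-y_i$ and $d=4\nu/h$. For a level $a$, define
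$$X_a(t)=Z(y_i+t)-Z(y_i)-at,\qquad0\le t\le T_i,$$
and the events
$$Q_i(a)=\{X_a\ge-d\text{ on }[0,T_i]\},$$
$$E_i(a)=\{\text{some action }u\in[y_i,y_i+\delta]\text{ has }A(u,v)\ge a\text{ for all grid points }v\in(u,z_{i+7}]\}.$$
Both depend only on the increments of $\xi$ on $[y_i,z_{i+7}]$.

**Lemma 2.** *Suppose $D_i(h)$ occurs with atom $u$. Then*
$$\hat f(u)\ge\alpha_i-5\Lambda\varepsilon,\qquad1/K\le y_i-u\le4\nu/h^2\le\delta,$$
*and $Q_i(a)$ occurs for every $a\le\hat f(u)$.*

*Proof.* Lemma 1 gives $\hat f(z_i+4\varepsilon)\ge\alpha_i-\varepsilon$. Moving the atom to $z_i+4\varepsilon$ cannot improve the objective, and this gives the first inequality. In particular $\hat f(u)>0$, so (8) yields $S(u)\ge\hat f(u)\ge\alpha_i-h/2$.

Since $f\le\alpha_i-h$ on $[u,y_i)$, we get $\xi(y_i)-\xi(u)\ge h(y_i-u)/2$. By (2), $y_i-u\le4\nu/h^2$. This is at most $\delta$ because $h\ge2\gamma$.

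By (2) again, increments of $\xi$ over intervals of length at most $4\nu/h^2$ are at most $d/2$ in absolute value. Take $a=\hat f(u)$. Then $Z(y_i)-Z(u)-a(y_i-u)\le d/2$. Since $S(u)\ge a$, it follows that $X_a\ge-d/2$ at grid points. Within each cell, $X_a$ is within $d/2$ of its linear interpolation. Thus $Q_i(a)$ occurs, and it also occurs for every smaller $a$. ∎

We may assume from now on that $1/K\le4\nu/h^2$, since otherwise every $D_i(h)$ is empty.

**Lemma 3.** *For deterministic $a$ and $s\ge0$, the following hold.*

1. *If $a\ge\alpha_i-5\Lambda\varepsilon$, then $\mathbb P(Q_i(a))\le\frac{h_0}h\,\mathbb P(E_i(a))+2N^{-2}$.*
2. *$\mathbb P(Q_i(a))\le\mathbb P(Q_i(a+s))+2Nds$.*
3. *If $Ns^2T_i\ell\le1$, then $\mathbb P(Q_i(a))\le e^3\,\mathbb P(Q_i(a+s))+N^{-2}$.*

*Proof of part 1.* The drift of $X_a$ on $[0,\delta]$ is at most $5\Lambda\varepsilon\le\gamma$. Hence $X_a(\delta)\le2\gamma\delta$ on $\Omega$. Let
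$$Q'=\{X_a\ge-d\text{ on }[\delta,T_i]\}\cap\{X_a(\delta)\le2\gamma\delta\}.$$
Condition on the path over $[\delta,T_i]$. On $[0,\delta]$, the path is then a Brownian bridge from $0$ to $X_a(\delta)$, plus a deterministic function that vanishes at both ends. This function is convex because $f$ is nondecreasing, so it is nonpositive.

Note that $2d=8\gamma^2\delta/h\le\gamma\delta$. By (B2), on $Q'$ the conditional probability that $X_a\ge-2d$ throughout $[0,\delta]$ is at most
$$\frac{4Nd\,(2d+2\gamma\delta)}\delta\le12Nd\gamma=\frac{h_0}{2h}\le\frac12.$$
This gives $\mathbb P(Q_i(a))\le\frac{h_0}{2h}\mathbb P(Q')+N^{-2}$.

Now suppose that $Q'\cap\Omega$ holds and that the path does fall below $-2d$ on $[0,\delta]$. By the interpolation bound in the proof of Lemma 2, it falls below $-d$ at a grid point there. Its minimum over the grid of $[0,T_i]$ is therefore attained in $[0,\delta]$, and the minimizer witnesses $E_i(a)$. Hence $\mathbb P(E_i(a))\ge\frac12\mathbb P(Q')-N^{-2}$. The two bounds together prove part 1.

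*Proof of part 2.* Set $H(r)=rd+rX_0(1/r)$. Then $Q_i(a)=\{H(r)\ge a\text{ for all }r\ge1/T_i\}$. By time inversion,
$$H(r)=rd+\bar f(r)+W(r),$$
where $W$ is a Brownian motion with variance $1/N$ per unit time and $\bar f(r)$ is the average of $f$ over $[y_i,y_i+1/r]$. The function $\bar f$ is nonincreasing.

Let $\tau=\inf\{r\ge1/T_i:H(r)\le a+s\}$. On $Q_i(a)\setminus Q_i(a+s)$, we have $\tau<\infty$ and
$$rd+W(\tau+r)-W(\tau)\ge-s\quad\text{for all }r\ge0.$$
By the strong Markov property and (B1), this has probability at most $1-e^{-2Nds}\le2Nds$.

*Proof of part 3.* Let $G=Ns\,(\xi(z_{i+7})-\xi(y_i))$. This is a centered Gaussian variable with variance $Ns^2T_i\le1/\ell$. The Cameron–Martin formula gives
$$\mathbb P(Q_i(a+s))=\mathbb E\big[\mathbf 1_{Q_i(a)}\,e^{-G-Ns^2T_i/2}\big]\ge e^{-3}\big(\mathbb P(Q_i(a))-\mathbb P(G>2)\big).$$
Finally, $\mathbb P(G>2)\le e^{-2\ell}=N^{-2}$. ∎

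### D.4 Competition between windows

Let $g=[S^\flat]$. On $\Omega$, by (3), (8) and (10), we have $g\le\hat f$, with equality at the atoms of $\hat q$.

Let $i\le J-7$, so that some action lies outside $U_i$. With $q$ ranging over distributions on $\mathcal Y\setminus U_i$, define
$$M_i=\max_q\{q(g)-\varphi(q(c))\},$$
$$\theta_i(u)=\inf_{q,\ 0<w\le1}\frac{M_i+\varphi\big(wu+(1-w)q(c)\big)-(1-w)q(g)}w.$$
Thus $\theta_i(u)$ is the fitted value that action $u$ must exceed in order to improve on the actions outside $U_i$. The function $\theta_i$ is finite and $\Lambda$-Lipschitz. It is independent of the increments of $\xi$ on $[z_i,z_{i+7}]$. On $\Omega$ we have $M_i\le M$.

**Lemma 4.** *On $\Omega$, there are at most 24 indices $i\le J-7$ for which $E_i(a)$ occurs for some $a>\theta_i(y_i)+\Lambda\delta$.*

*Proof.* Let $u$ witness $E_i(a)$. Since $z_i\le u<z_i+2\varepsilon\le z_{i+2}$, we have $S(u)=S^\flat(u)\ge a$. Also
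$$S(u)\le A(u,u+\varepsilon)\le f(z_{i+3})+\varepsilon\le1-h_0+\varepsilon<1.$$
Hence $\hat f(u)\ge a>\theta_i(u)$, which implies $M>M_i$. So $\hat q$ has an atom in $U_i$. There are at most two atoms, and each lies in at most 12 of the intervals. ∎

We also need the converse statement that a selected action nearly reaches its threshold. The curvature of $\varphi$ enters when both atoms lie in the same $U_i$.

**Lemma 5.** *There are a deterministic set $R\subset\{1,\dots,J-7\}$ and deterministic numbers $\kappa_i\ge0$ with the following properties.*

1. *At most $C\ell$ of the indices $1,\dots,J$ lie outside $R$.*
2. *$\sum_{i\in R}\kappa_i\le96\Lambda\varepsilon$.*
3. *On $\Omega$, if $i\in R$ and $u\in U_i$ is an atom of $\hat q$, then $\hat f(u)\ge\theta_i(u)-\kappa_i$.*

*Proof.* We first locate the mean cost $\hat b=\hat q(c)$. Let $V_1(b)=\max\{q(f):q(c)\le b\}$. The function $\psi(b)=\varphi(b)-V_1(b+\varepsilon)$ is convex and continuous on $[0,1]$. On $\Omega$, Lemma 1 gives, for every $b\in[0,1]$,
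$$\varepsilon-\psi(\hat b)\ge M\ge V_1(b+\varepsilon)-\varepsilon-\varphi(b+2\varepsilon)\ge-\psi(b)-(1+2\Lambda)\varepsilon.$$
Thus $\hat b$ lies in the deterministic interval
$$I=[b_0,b_1]=\{\psi\le\min\psi+4\Lambda\varepsilon\}.$$
Let $\mu$ be the measure $\varphi''$. Since $\mu\le\psi''$,
$$\int_{(b_0,b_1)}\min\{t-b_0,\,b_1-t\}\,\mu(dt)\le\psi(b_0)+\psi(b_1)-2\psi\Big(\frac{b_0+b_1}2\Big)\le8\Lambda\varepsilon.\tag{11}$$

Let $R$ consist of the indices $i\le J-7$ for which the distance from $U_i$ to $\{b_0,b_1\}$ exceeds the length $|U_i|$. Put $\kappa_i=|U_i|\,\mu(U_i)$ if $U_i$ meets $I$, and $\kappa_i=0$ otherwise.

For property 1, suppose $U_i$ is within distance $|U_i|$ of $b_k$. Since $|U_i|\ge\varepsilon$,
$$\int_{U_i}\frac{dt}{\varepsilon+|t-b_k|}\ge\frac13.$$
The same integral over $[0,1]$ is at most $C\ell$, and the intervals overlap at most 12 times. So there are at most $C\ell$ such indices.

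For property 2, suppose $i\in R$ and $U_i$ meets $I$. Then $U_i\subset(b_0,b_1)$, and the integrand in (11) is at least $|U_i|$ on $U_i$. Summing over $i$ gives the bound.

For property 3, first suppose that $u$ is the only atom in $U_i$. Take $w=\hat q(\{u\})$ in the definition of $\theta_i$, with $q$ the point mass at the other atom if there is one. Since $M\ge M_i$, we get $\theta_i(u)\le\hat f(u)$.

Now suppose that both atoms lie in $U_i$. Then $\hat b\in U_i\cap I$, and $\hat b$ lies strictly between them. By optimality of the weights, the slope $\lambda$ of the chord of $\hat f$ between the atoms is a subgradient of $\varphi$ at $\hat b$. Therefore
$$\hat f(u)-\varphi(u)=M-\big(\varphi(u)-\varphi(\hat b)-\lambda(u-\hat b)\big)\ge M_i-\kappa_i.$$
Taking $w=1$ gives $\theta_i(u)\le M_i+\varphi(u)\le\hat f(u)+\kappa_i$. ∎

### D.5 Proof of (9)

Recall that $Nd=4C_0^2\ell/h$.

**Indices outside $R$.** By Lemma 2, $D_i(h)\subset Q_i(\alpha_i-5\Lambda\varepsilon)$. The event $E_i(\alpha_i+2\Lambda\varepsilon)$ cannot occur on $\Omega$, because any witness $u$ has $A(u,u+\varepsilon)\le\alpha_i+\varepsilon$. Parts 2 and 1 of Lemma 3 therefore give
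$$\mathbb P(D_i(h))\le14Nd\Lambda\varepsilon+3N^{-2}.$$
By Lemma 5, these indices contribute at most $C\ell^2\varepsilon/h$ in total.

**Indices in $R$.** Define
$$a_i=\max\{\alpha_i-5\Lambda\varepsilon,\ \theta_i(y_i)-\Lambda\delta-\kappa_i\},\qquad a_i'=a_i+\kappa_i+3\Lambda\delta.$$
Lemmas 2 and 5 give $D_i(h)\subset Q_i(a_i)$. Since $a_i'>\theta_i(y_i)+\Lambda\delta$, Lemma 4 gives
$$\sum_{i\in R}\mathbb P(E_i(a_i'))\le24+JN^{-2}.\tag{12}$$
The level $a_i$ is independent of the increments that define $Q_i(\cdot)$ and $E_i(\cdot)$. Lemma 3 can therefore be applied conditionally on $a_i$.

We raise the level from $a_i$ to $a_i'$ in two stages. First raise it by $\kappa_i$, using part 2. Then raise it by $3\Lambda\delta$, using part 3 if $9\Lambda^2\delta^2NT_i\ell\le1$ and part 2 otherwise. Because $\sum_iT_i\le7$, the latter case occurs for at most $63\Lambda^2\delta^2N\ell$ indices. Finally, apply part 1 at level $a_i'$, and sum using (12). The result is
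$$\sum_{i\in R}\mathbb P(D_i(h))\le C\,\frac{h_0}h+C\,\frac\ell h\Big(\sum_{i\in R}\kappa_i+\delta^3N\ell\Big)+CJN^{-2}.$$
We have $h_0\le C\ell^{3/2}N^{-2/7}$, $\sum_{i\in R}\kappa_i\le C\varepsilon$ and $\delta^3N\le8N^{-2/7}$. This proves (9), and hence Proposition 3 and the upper bound in Proposition 2. ∎
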